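# Optimal Multi-Class Classification from Passive Triplet Comparison Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Triplet comparisons are often easier to collect than class labels, and they are known to replace labels when there are two classes with unequal priors. We determine their cost for any number $K$ of classes, with no assumption on the data distribution. The answer depends on how the triplets overlap. Suppose that the triplets are fixed in advance and link the instances into groups of size at most $m\ge K$. For a sufficiently rich model of Natarajan dimension $d$, the number of triplets necessary and sufficient for excess risk $\varepsilon$ is

$$\frac{d}{\varepsilon^2}+\frac{d}{m\,\varepsilon^4}+\frac{1}{m^{K-1}\varepsilon^{2K}},$$

up to factors depending only on $K$. Passive triplets therefore match the sample complexity of labels exactly when $m\gtrsim\varepsilon^{-2}$. For $N$ independent triplets, the minimax excess risk is of order $(d/N)^{1/4}$ for two classes and $(d/N)^{1/4}+N^{-1/6}$ for three, and it does not vanish for four or more. The three-class rate holds although the class prior is not identifiable.

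## 1 Introduction

An annotator who cannot name the class of an instance can often say whether it resembles one instance more than another. Such triplet comparisons are widely used in metric learning (Schultz and Joachims, 2004). Early methods for classification from triplets also needed labels, and some needed an oracle that could be queried actively (Haghiri et al., 2018; Perrot and von Luxburg, 2019).

Cui et al. (2019) removed both requirements. They learned a binary classifier from independent, passively collected triplets by constructing an unbiased risk estimator. Their error bound diverges as the class prior approaches $1/2$, and they left the multi-class case open. This raises a basic question: can passive triplets do the work of labels on every classification problem, and how many are needed?

**Contributions:** We answer this question with matching upper and lower bounds. The deciding quantity is the number $m$ of instances that may be linked through shared triplets. Our results are as follows.

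- We find the minimax excess risk for every number of triplets, every $m$ and every model dimension, with no logarithmic gap (Theorem 2).
- We give a passive design from which every supervised risk in a model can be estimated, up to one renaming of the classes. With enough overlap, it attains the supervised rate (Theorem 1).
- We settle the independent-triplet model for every $K$. For three classes, the risk cannot be identified, yet it can be minimized (Theorems 2 and 3).

The results concern sample size. We do not optimize the dependence on $K$, and we make no claim about running time.

## 2 Related Work

Zhang et al. (2020) applied maximum likelihood to multi-class triplets and observed that it is at best consistent up to a permutation. Wei et al. (2023) gave a risk estimator for aggregate observations whose weights involve the class posterior. For binary pairwise similarities, Bao et al. (2022) proved an $N^{-1/4}$ upper bound that allows equal priors, and our treatment of independent binary triplets reduces to their argument. Multi-class guarantees for pairs have used anchor or scattering conditions (Nguyen et al., 2023) or smooth boundaries (Waida and Kanamori, 2025). To our knowledge, the minimax rate for passive triplets and its dependence on overlap were unknown.

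Our methods draw on mixture estimation. Doss et al. (2023) obtained the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ for Gaussian mixtures by reducing the dimension and then fitting one-dimensional projections. We follow that two-stage plan. Hundrieser et al. (2025) obtained the exponent $1/(2k)$ for equally weighted atoms, using elementary symmetric polynomials. Yu and Liu (2026) used power sums and Rouché's theorem to estimate the entropy of class proportions from pairwise judgments. The rotated polygons in our lower bound are familiar from orbit recovery (Bandeira et al., 2023; Fan et al., 2023).

Two difficulties are specific to our setting. Linearly many passive answers do not reveal the partition of a group, because rare classes are seldom compared with each other. Also, triplets cannot distinguish labels that are all equal from labels that are all different. Sections 3 and 5 address these in turn.

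## 3 Learning a Classifier from Overlapping Triplets

We fix the classification problem, describe how the data arise, and then construct the estimator.

### 3.1 Preliminary

Let $(X,Y)$ have an arbitrary distribution on $\mathcal X\times[K]$, with $K\ge2$ and class prior $\pi$. The risk of $f:\mathcal X\to[K]$ is $R(f)=\Pr(f(X)\ne Y)$. Let $\mathcal F$ be a model of Natarajan dimension $d\ge1$, and put $\bar{\mathcal F}=\{\phi\circ f: f\in\mathcal F,\ \phi:[K]\to[K]\}$. Comparisons carry no class names, so we measure excess risk up to a permutation $\sigma$:

$$\mathcal E(f)=\min_\sigma R(\sigma\circ f)-\inf_{f'\in\bar{\mathcal F}}R(f').$$

For a function $g$, write $Pg=\mathbb E g(X)$ and $\theta_k(g)=\mathbb E[g(X)\mathbf 1\{Y=k\}]$. Every supervised risk is a sum of such terms. We will estimate them over a class $\mathcal G$ of $[0,1]$-valued functions satisfying

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\epsilon_ia_ig(x_i)\Big|\le\sqrt D\,|a|\tag{1}$$

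for all finite sequences $(x_i)$ and $(a_i)$. Here $D\ge1$, the $\epsilon_i$ are independent random signs, and $|\cdot|$ is the Euclidean norm. Indicators of a VC class satisfy (1) with $D$ proportional to its dimension, by Dudley's entropy integral and the packing bound of Haussler (1995).

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$. Function classes are taken to be countable, to avoid questions of measurability. For multisets of $K$ points, we write $\operatorname{dist}(v,v')=\min_\sigma\max_k|v_k-v'_{\sigma(k)}|$.

### 3.2 Generation Process of Overlapping Triplets

A *design* is a list of at most $N$ ordered triples of distinct indices, fixed before any data are seen. Each index $i$ receives an independent draw $(X_i,Y_i)$. The learner sees the instances $X_i$ and, for each listed triple $(a,b,c)$, the bit

$$Z=\mathbf 1\{Y_a=Y_c\ne Y_b\}.$$

This bit says that $a$ is strictly more similar to $c$ than to $b$. It is the feedback of Cui et al. (2019), applied to $K$ classes.

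Join two indices when they share a triple, and require every connected component to have at most $m\ge3$ indices. Independent triplets are the special case of disjoint triples. Let $\varepsilon^*(N,m)$ be the infimum of all $\varepsilon$ for which some design and learner guarantee $\Pr(\mathcal E(\hat f)>\varepsilon)\le1/4$ under every distribution.

**Lemma 1.** *Ask all ordered triplets within a set of at least three instances. If some answer is $1$, the answers determine the partition of the set by class. Otherwise the labels are all equal or all different. In particular, the partition of $K+1$ instances is always determined.*

Thus, in a group of more than $K$ instances, any prescribed pair can be tested for equality of labels with at most $(K+1)^3$ triplets. The lemmas of this section are proved in Appendix B.

### 3.3 Unbiased Estimators from a Sparse Design

Assume $m>K$. For an integer $H\ge1$, a *block* consists of $H$ *hubs*, each of the first $H-1$ having $H$ *leaves* of its own. A *group* consists of $K$ blocks and one spare instance, so it has $KH^2+1$ instances. We test every pair of hubs in the group, and every leaf against its hub. This takes at most $\kappa H^2$ triplets, where $\kappa=(K+1)^5$.

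In a block, let $J_k$ be the number of class-$k$ hubs among the first $H-1$. Define

$$T_k(g)=\frac1{HJ_k}\sum_{\substack{i\text{ a leaf of a}\\ \text{class-}k\text{ hub}}}g(X_i)\mathbf 1\{Y_i=k\}+\frac1H\sum_{j\text{ a hub}}g(X_j)\mathbf 1\{j\text{ is the only class-}k\text{ hub of the block}\}.$$

The first term is zero when $J_k=0$. The second term compensates for missed classes, in the manner of Good (1953).

**Lemma 2.** *For every distribution and every $g:\mathcal X\to[0,1]$, we have $\mathbb ET_k(g)=\theta_k(g)$ and $\operatorname{Var}T_k(g)\le9/H^2$.*

Write $T_k^{t,b}$ for this statistic in block $b$ of group $t$. The answers determine the array $(T_k^{t,b})_{k,b}$ up to a permutation of $k$ that depends on $t$. From $n$ groups we can therefore compute

$$\hat\chi_g(z)=\frac1{nK!}\sum_{t=1}^n\sum_{\sigma}\prod_{k=1}^K\big(z-T_k^{t,\sigma(k)}(g)\big).$$

**Lemma 3.** *The polynomial $\hat\chi_g$ is unbiased for $\chi_g(z)=\prod_k(z-\theta_k(g))$, and its complex roots satisfy*

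$$\mathbb E\operatorname{dist}\big(\operatorname{roots}\hat\chi_g,\ \theta(g)\big)\lesssim H^{-1}n^{-1/(2K)}.$$

### 3.4 Estimating All Risks Simultaneously

Take the largest $H$ with $KH^2+1\le m$ and $2\kappa H^2\le N$. Use $2n$ groups, where $n=\lfloor N/(2\kappa H^2)\rfloor$, and put $W=nH^2$. Then $W\asymp N$ and $H^2\asymp\min\{m,N\}$. If $N<2\kappa$, simply set $\hat\theta=0$.

**Step 1 (first $n$ groups).** For each group $t$ and class $k$, collect the class-$k$ hubs and their class-$k$ leaves. Let $q_{tk}$ be half their number, rounded down. Let $\bar h_{tk}$ and $\bar h'_{tk}$ be the averages of a function $h$ over the first $q_{tk}$ and the next $q_{tk}$ of them. Omitting terms with $q_{tk}=0$, set

$$\hat\Gamma(h)=\frac1W\sum_{t,k}q_{tk}\,\bar h_{tk}\bar h'_{tk}.$$

Choose $g_1,\dots,g_K\in\mathcal G$ and $c:\mathcal G\to[-2,2]^K$ to minimize, within $W^{-1/2}$,

$$\sup_{g\in\mathcal G}|\hat\Gamma(g-\tilde g)|^{1/2},\qquad\text{where }\tilde g=\sum_lc_l(g)g_l.$$

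**Step 2 (other $n$ groups).** For $s=1,\dots,K\cdot K!$, let $e_s$ be $(1,s,\dots,s^{K-1})$ scaled to have sum one, and put $g^{(s)}=\sum_le_{sl}g_l$. Choose $\hat v_1,\dots,\hat v_K\in[0,1]^K$ to minimize

$$\max_s\operatorname{dist}\big((\langle e_s,\hat v_k\rangle)_k,\ \operatorname{roots}\hat\chi_{g^{(s)}}\big).$$

Output $\hat\theta_k(g)=\langle c(g),\hat v_k\rangle$.

## 4 Estimation Error Bound

Define

$$r_d(N,m)=\Big(\frac dN\Big)^{1/2}+\Big(\frac d{Nm}\Big)^{1/4}+\Big(\frac1{Nm^{K-1}}\Big)^{1/(2K)}.$$

**Theorem 1.** *If $m>K$ and $\mathcal G$ satisfies (1), then under every distribution,*

$$\mathbb E\min_\sigma\sup_{g\in\mathcal G}\max_k|\hat\theta_k(g)-\theta_{\sigma(k)}(g)|\lesssim r_D(N,m).$$

Appendix C contains the proof. A single permutation serves the whole class. Taking $\mathcal G=\{\ell(f(\cdot),k)\}_{f,k}$, we can therefore minimize the risk for any loss $\ell$ with values in $[0,1]$ and any model satisfying (1), up to a renaming of the classes.

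Our main result shows that every term of the rate is necessary.

**Theorem 2.** *Let $K\ge2$, $m\ge3$ and $N\ge1$. Suppose that $\mathcal F$ realizes every labeling of some $2K$ points. Then*

$$\varepsilon^*(N,m)\asymp\begin{cases}\min\{1,r_d(N,m)\}&\text{if }m\ge K,\\ 1&\text{if }m<K.\end{cases}$$

*The upper bound does not need the condition on $2K$ points. The lower bounds hold even if the learner knows the law of $X$ and is told the full partition of every component by class.*

Appendix D proves this, using Theorem 3 below for $m=K$. The condition on $\mathcal F$ holds, for example, for multi-class linear classifiers on $\mathbb R^{2K}$.

For $m\ge K$ and small $\varepsilon$, solving $r_d(N,m)\asymp\varepsilon$ gives

$$N\asymp\frac1{\varepsilon^2}\Big(d+\frac d{m\varepsilon^2}+\frac1{(m\varepsilon^2)^{K-1}}\Big).$$

Supervised learning needs order $d/\varepsilon^2$ labels for fixed $K$. Passive triplets match this if and only if $m\gtrsim\varepsilon^{-2}$.

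## 5 On Class Prior

When $m=K$, the conclusion of Theorem 1 can fail. Take $K=3$, with $Y$ independent of $X$. Then

$$\Pr(Z=1)=\tfrac29-3\prod_k\big(\pi_k-\tfrac13\big).$$

All priors $(\frac13,\frac13+s,\frac13-s)$ thus generate the same independent triplets. Neither the prior nor the Bayes risk is identifiable.

We show that the gain over the best constant classifier can still be estimated. Put $w(g)=\theta(g-Pg)$, so that $\theta(g)=(Pg)\pi+w(g)$, and define

$$\Phi_p(\pi,w)=\max_k(p\pi_k+w_k)-p\max_k\pi_k.$$

If $g$ is the indicator of a set, then $\Phi_{Pg}(\pi,w(g))$ is the accuracy gained by giving that set its best label instead of the overall most frequent one.

Let $s_i=\sum_k\pi_k^i$. For $K\ge3$, let $I(\pi,w)$ be the vector with the following entries:

- $\sum_k\pi_k^iw_k^j$, for $i\ge0$, $j\ge1$ and $2\le i+j\le K$;
- $s_i-s_2$, for $3\le i\le K$;
- $s_2|w|^2$ and $s_2^2-s_2$, if $K\ge4$;
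- $s_2s_3-s_2$, if $K\ge5$.

**Lemma 4.** *Ask all triplets among $K\ge3$ instances. Each entry of $I(\pi,w(g))$ is a fixed polynomial in $Pg$ and in expectations $\mathbb E[U\prod_{i\le K}h_i(X_i)]$, where $h_i\in\{1,g\}$ and $U$ is a $\{0,1\}$-valued function of the answers. For $K=3$, a single answer suffices.*

**Lemma 5.** *Let $\mathcal K$ be the set of pairs $(\pi,w)$ with $\pi$ a probability vector, $\sum_kw_k=0$ and $\max_k|w_k|\le2K$. If $(\pi,w),(\pi',w')\in\mathcal K$ and $|I(\pi,w)-I(\pi',w')|\le\zeta$, then for all $p\in[0,1]$,*

$$|\Phi_p(\pi,w)-\Phi_p(\pi',w')|\lesssim\zeta^{1/K}.$$

**Theorem 3.** *For $K\ge3$, we have $\varepsilon^*(N,K)\lesssim(d/N)^{1/4}+N^{-1/(2K)}$. For $K\in\{2,3\}$, this rate is attained with $N$ independent triplets.*

These statements are proved in Appendices E–G. Together with the lower bounds of Theorem 2, they give the following rates in the sampling model of Cui et al. (2019), for $d\le N$.

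| Classes | Minimax excess risk from $N$ independent triplets |
|---|---|
| $K=2$ | $(d/N)^{1/4}$ |
| $K=3$ | $(d/N)^{1/4}+N^{-1/6}$ |
| $K\ge4$ | bounded away from zero |

## 6 Conclusion

We determined how many passive triplet comparisons are needed for distribution-free classification. Independent triplets suffice for at most three classes, and they are polynomially more costly than labels in the worst case. Overlapping triplets handle any number of classes and can reach the supervised rate. The optimal dependence on $K$, efficient algorithms, and errors in the answers themselves remain open.

## A Auxiliary Lemmas

The first three lemmas are standard. Lemma 6 is a form of Rouché's theorem. Versions of Lemma 7 appear in Balan et al. (2022) and Doss et al. (2023). Lemma 8 is the barycentric spanner of Awerbuch and Kleinberg (2008).

**Lemma 6.** *Let $\chi,\chi'$ be monic of degree $K$. Suppose that $|\chi'-\chi|<|\chi|$ at every complex point whose distance from all roots of $\chi$ is at least $\rho>0$. Then $\operatorname{dist}(\operatorname{roots}\chi,\operatorname{roots}\chi')\le2K\rho$.*

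*Proof.* For $\tau\in[0,1]$, the roots of $\chi+\tau(\chi'-\chi)$ move continuously. They stay in the union of the open discs of radius $\rho$ about the roots of $\chi$. Each component of this union has diameter at most $2K\rho$. ∎

**Lemma 7.** *Let $l\le K$. For $s=1,\dots,lK!$, let $e_s$ be $(1,s,\dots,s^{l-1})$ scaled to have sum one. For multisets $v,v'$ of $K$ points in $\mathbb R^l$,*

$$\operatorname{dist}(v,v')\lesssim\max_s\operatorname{dist}\big((\langle e_s,v_k\rangle)_k,(\langle e_s,v'_k\rangle)_k\big).$$

*Proof.* Some permutation is optimal for at least $l$ directions. These directions form a basis, by the Vandermonde determinant, and there are finitely many possible bases. ∎

**Lemma 8.** *For a bounded map $\vartheta:\mathcal G\to\mathbb R^K$, there are $g_1,\dots,g_K\in\mathcal G$ such that every $\vartheta(g)$ is a combination of the $\vartheta(g_l)$ with coefficients in $[-2,2]$.*

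*Proof.* In the span of $\vartheta(\mathcal G)$, choose a basis from $\vartheta(\mathcal G)$ whose absolute determinant is at least half the supremum. Apply Cramer's rule, and pad with zero coefficients. ∎

The last lemma is an inequality of Chevet type.

**Lemma 9.** *Let $u(g),v(g)\in\mathbb R^L$ have coordinates of the form $q_i^{-1/2}\sum_{j\le q_i}(g(X_{ij})-\mathbb Eg(X_{ij}))$, with all instances in $u$ and $v$ independent. Under (1), for fixed $a\in\mathbb R^L$,*

$$\mathbb E\sup_g|\langle a,u(g)\rangle|\le2\sqrt D|a|,\qquad \mathbb E\sup_{g,g'}|\langle u(g),v(g')\rangle|\lesssim\sqrt{DL}+D.$$

*Proof.* The first bound follows by symmetrization, and it also holds for $v$. Put $\|a\|_v=\sup_g|\langle a,v(g)\rangle|$. The bounded differences inequality gives

$$\Pr\big(\|a\|_v>(2\sqrt D+s)|a|\big)\le e^{-2s^2}.$$

Fix a bounded set $U\subset\mathbb R^L$. Let $\operatorname{width}(U)=\mathbb E\sup_{a\in U}\langle\gamma,a\rangle$, with $\gamma$ standard Gaussian. The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $U_j\subset U$ of size at most $2^{2^j}$ with

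$$\sup_{a\in U}\sum_{j\ge0}2^{j/2}\min_{b\in U_j}|a-b|\lesssim\operatorname{width}(U).$$

Let $j_0$ be the least $j\ge0$ with $2^j\ge D$. Put $V_{j_0}=U_{j_0}$, and let $V_j=U_j-U_{j-1}$ be the set of differences for $j>j_0$. Let $\Lambda$ be the supremum of $\|a\|_v/(2^{j/2}|a|)$ over $j\ge j_0$ and nonzero $a\in V_j$. A union bound gives

$$\Pr(\Lambda>2+s)\le\sum_{j\ge0}2^{2^{j+1}}e^{-2^{j+1}s^2},$$

so $\mathbb E\Lambda\lesssim1$. Writing each $a\in U$ as a telescoping sum of its nearest points in the sets $U_j$ yields

$$\mathbb E\sup_{a\in U}\|a\|_v\lesssim\sqrt D\sup_{a\in U}|a|+\operatorname{width}(U).\tag{2}$$

Applied to the unit ball, with $u$ in place of $v$, this gives $\mathbb E\sup_g|u(g)|\lesssim\sqrt D+\sqrt L$. Now condition on $u$ and apply (2) to $U=u(\mathcal G)$. By the first bound, $\mathbb E\operatorname{width}(U)\le2\sqrt D\,\mathbb E|\gamma|\le2\sqrt{DL}$. ∎

## B Proofs of Lemmas 1–3

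**Lemma 1.** If the labels are not all equal, then $Y_a=Y_c$ holds exactly when some triplet $(a,b,c)$ has answer $1$. This gives the first two claims. The last holds because $K+1$ labels cannot all differ. ∎

**Lemma 2.** Assume $\pi_k>0$, since otherwise $T_k=0$. Write $T_k(g)=T'+T''$ for the two terms. Given the hubs, if $J_k\ge1$, then $T'$ has mean $\theta_k(g)$ and variance at most $\pi_k/(HJ_k)$. Also,

$$\mathbb ET''=\theta_k(g)(1-\pi_k)^{H-1}=\theta_k(g)\Pr(J_k=0).$$

Hence $T_k(g)$ is unbiased. Next,

$$\mathbb E(T'-\theta_k(g))^2\le\frac{2\pi_k}H\,\mathbb E\frac1{J_k+1}+\pi_k^2(1-\pi_k)^{H-1}\le\frac4{H^2}.$$

Here we used $\mathbb E(J_k+1)^{-1}\le(H\pi_k)^{-1}$ and $\binom{H+1}2\pi_k^2(1-\pi_k)^{H-1}\le1$. Since $0\le T''\le1/H$, the standard deviation of $T_k(g)$ is at most $3/H$. ∎

**Lemma 3.** Write $\theta_k=\theta_k(g)$ and $T_k^{t,b}(g)=\theta_k+\xi_k^{t,b}$. Expanding the product gives

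$$\hat\chi_g(z)-\chi_g(z)=\sum_{\emptyset\ne S\subset[K]}(-1)^{|S|}\zeta_S\prod_{k\notin S}(z-\theta_k),\qquad \zeta_S=\frac1{nK!}\sum_{t,\sigma}\prod_{k\in S}\xi_k^{t,\sigma(k)}.$$

The factors of each product come from different blocks, so they are independent. By Lemma 2 and the independence of the groups, $\mathbb E\zeta_S=0$ and $\mathbb E\zeta_S^2\le(3/H)^{2|S|}/n$. Thus $\rho_0=\max_S|\zeta_S|^{1/|S|}$ satisfies $\mathbb E\rho_0\le2^K(3/H)n^{-1/(2K)}$.

If $|z-\theta_k|\ge\rho>2K\rho_0$ for every $k$, then

$$|\hat\chi_g(z)/\chi_g(z)-1|\le\big(1+\tfrac1{2K}\big)^K-1<1.$$

Lemma 6 now bounds the distance by $4K^2\rho_0$. ∎

## C Proof of Theorem 1

The case $N<2\kappa$ is trivial.

**Error of Step 1.** Condition on all labels in the first $n$ groups. The instances are then independent, and those of class $k$ follow the class-conditional law $P_k$. Put

$$a_k=\frac1W\sum_tq_{tk},\qquad\|h\|_a^2=\sum_ka_k(P_kh)^2,$$

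omitting classes of prior zero. On the at most $nK$ pairs with $q_{tk}\ge1$, define

$$u_{tk}(h)=\sqrt{q_{tk}}\,(\bar h_{tk}-P_kh),\qquad v_{tk}(h)=\sqrt{q_{tk}}\,(\bar h'_{tk}-P_kh).$$

Let $b^k$ be the unit vector with entry $\sqrt{q_{tk}/(Wa_k)}$ at each $(t,k)$ and zero for other classes. Take $b^k=0$ if $a_k=0$. Then

$$\hat\Gamma(h)=\|h\|_a^2+\frac1{\sqrt W}\sum_k\sqrt{a_k}\,(P_kh)\,\langle b^k,u(h)+v(h)\rangle+\frac1W\langle u(h),v(h)\rangle.$$

Define

$$\alpha=\frac1{\sqrt W}\Big(\sum_k\sup_g|\langle b^k,u(g)+v(g)\rangle|+\sup_{g,g'}|\langle u(g),v(g')\rangle|^{1/2}\Big).$$

Lemma 9 gives $\mathbb E\alpha\lesssim W^{-1/2}\big(\sqrt D+(nD)^{1/4}\big)$.

Let $h$ be a combination of members of $\mathcal G$ whose coefficients have absolute sum at most $B=2K+1$. Then $|\hat\Gamma(h)-\|h\|_a^2|\le B\alpha\|h\|_a+B^2\alpha^2$, and therefore

$$\big||\hat\Gamma(h)|^{1/2}-\|h\|_a\big|\le2B\alpha.$$

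By Lemma 8, some choice in Step 1 has $\|g-\tilde g\|_a=0$ for every $g$. The choice actually made therefore satisfies

$$\sup_g\|g-\tilde g\|_a\le4B\alpha+W^{-1/2}.\tag{3}$$

**Rare classes.** We next compare $\sqrt{a_k}$ with $\pi_k$. Each group contains $H'=\max\{H-1,1\}\ge H/2$ disjoint stars, each formed by a hub and $H$ leaves. When $H=1$, a second hub serves as the leaf. Let $S_k$ count the leaves of these $nH'$ stars for which both leaf and hub have class $k$. Then $Wa_k\ge S_k/2$, and

$$\mathbb ES_k=nH'H\pi_k^2,\qquad\operatorname{Var}S_k\le nH'\pi_k(H^2\pi_k^2+H\pi_k).$$

Chebyshev's inequality gives

$$\Pr(a_k<\pi_k^2/8)\le\frac8{nH\pi_k}+\frac8{W\pi_k^2}.$$

Put $\beta_k=\pi_k\mathbf 1\{a_k<\pi_k^2/8\}$. Treating the cases $\pi_k\le W^{-1/2}$ and $\pi_k>W^{-1/2}$ separately shows that $\mathbb E\beta_k\le16W^{-1/2}$. Since $\pi_k\le3\sqrt{a_k}+\beta_k$, we have

$$|\theta_k(g-\tilde g)|\le3\|g-\tilde g\|_a+B\beta_k.\tag{4}$$

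**Error of Step 2.** Condition on the first $n$ groups, and let $v^*_k=(\theta_k(g_1),\dots,\theta_k(g_K))$. By Lemma 3, the objective of Step 2 at $v^*$ has expectation $O(H^{-1}n^{-1/(2K)})$. The objective at $\hat v$ is no larger. The triangle inequality and Lemma 7 give

$$\mathbb E\operatorname{dist}(\hat v,v^*)\lesssim H^{-1}n^{-1/(2K)}.$$

Let $\sigma$ attain this distance. For every $g$ and $k$,

$$\hat\theta_k(g)-\theta_{\sigma(k)}(g)=\langle c(g),\hat v_k-v^*_{\sigma(k)}\rangle-\theta_{\sigma(k)}(g-\tilde g).$$

With (3) and (4), the expected error is at most a constant times

$$\Big(\frac DW\Big)^{1/2}+\Big(\frac D{WH^2}\Big)^{1/4}+\big(WH^{2(K-1)}\big)^{-1/(2K)}.$$

Recall that $W\asymp N$ and $H^2\asymp\min\{m,N\}$. For $m\le N$, this expression is of order $r_D(N,m)$. For $m>N$, it is $O(\sqrt{D/N})$. ∎

## D Proof of Theorem 2

**Upper bound.** Let $\mathcal G$ consist of the indicators of the sets $f^{-1}(S)$, for $f\in\mathcal F$ and $S\subset[K]$. On $s\ge d$ points, $\mathcal F$ has at most $(esK^2/d)^d$ labelings (Haussler and Long, 1995), and $\mathcal G$ has at most $2^K$ times as many. Hence $\mathcal G$ has VC dimension $O(d)$ and satisfies (1) with $D\asymp d$.

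For $m>K$, maximize $\sum_k\hat\theta_k(\mathbf 1\{f=k\})$ over $\bar{\mathcal F}$, within $1/N$. We have

$$\sum_k\theta_{\sigma(k)}(\mathbf 1\{f=k\})=1-R(\sigma\circ f),$$

and $\bar{\mathcal F}$ is closed under permutations. The excess risk is thus at most $1/N$ plus $2K$ times the error in Theorem 1. Markov's inequality gives the upper bound. The case $m=K$ is Theorem 3, and the upper bound for $m<K$ is trivial.

For the lower bounds, fix a design. Its components have sizes $m_t$ with $\sum_tm_t\le3N$ and $m_t\le m'=\min\{m,3N\}$. In both constructions below, the law of $X$ is fixed and $\mathcal F$ contains a Bayes classifier.

**The third term, and the case $m<K$.** Let $X$ be uniform on the $2K$ given points, numbered $j=0,\dots,2K-1$. Put $x_j=(2j+1)\varphi$, where $\varphi$ is the angle $90^\circ/K$. Number the classes modulo $K$. For $b\in\{0,1\}$ and $0<\delta\le1$, define

$$\Pr\nolimits_b(Y=k\mid X=j)=\frac1K\Big(1+\delta\cos\big(x_j-(4k+2b)\varphi\big)\Big).$$

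The Bayes label is $\lceil j/2\rceil$ for $b=0$ and $\lfloor j/2\rfloor$ for $b=1$. Its probability exceeds that of every other label by at least

$$\frac\delta K(\cos\varphi-\cos3\varphi)=\frac{2\delta}K\sin\varphi\sin2\varphi\ge\frac{4\delta}{K^3}.$$

The two Bayes labels together determine $j$. Fix a classifier and one permutation for each $b$. Each of its $K$ cells contains at most one point that receives its Bayes label under both distributions. At least half the points are therefore mislabeled under one of them. So every classifier has excess risk at least $\delta/K^3$ for some $b$.

Now reveal the labels of each component after subtracting an independent uniform shift $s\in\mathbb Z_K$. This determines the partition. Consider a component of size $l$, and write $x_{(i)}$ for the angle of its $i$th instance. Given the instances, the shifted labels $y$ have density

$$\Lambda_b(y)=\frac1K\sum_{s}\prod_{i\le l}\Big(1+\delta\cos\big(x_{(i)}-4y_i\varphi-(4s+2b)\varphi\big)\Big)$$

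with respect to the uniform law. Expand it as $\sum_{S\subset[l]}\delta^{|S|}\Lambda_{b,S}$. The term $\Lambda_{b,S}$ averages a trigonometric polynomial of degree at most $|S|$ over $K$ equally spaced angles. For $|S|<K$, it equals the constant coefficient and does not depend on $b$.

If $m<K$, the two data laws are therefore identical. Taking $\delta=1$ gives $\varepsilon^*(N,m)\ge K^{-3}$.

For $m\ge K$, take $\delta=\frac18(Nm'^{K-1})^{-1/(2K)}$, so that $\delta\le1/2$ and $l\delta^2\le1$. Each $\Lambda_{b,S}$ is bounded by one, depends only on $(y_i)_{i\in S}$, and has mean zero in each of these variables. Terms with different $S$ are thus orthogonal, and

$$\mathbb E_y(\Lambda_0-\Lambda_1)^2\le4\sum_{j\ge K}\binom lj\delta^{2j}\le4(l\delta^2)^K.$$

Jensen's inequality in $s$, together with $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, gives $\Lambda_1\ge e^{-l\delta^2}\ge e^{-1}$. Bounding the KL divergence of each component by its $\chi^2$ divergence, the total KL divergence is at most

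$$4e\sum_t(m_t\delta^2)^K\le12eNm'^{K-1}\delta^{2K}<0.01.$$

By Pinsker's inequality, the total variation distance is below $0.1$. For some $b$, the excess risk is thus at least $\delta/K^3$ with probability above $0.45$. Hence

$$\varepsilon^*(N,m)\gtrsim(Nm'^{K-1})^{-1/(2K)}=N^{-1/2}(N/m')^{(K-1)/(2K)}.$$

This gives the third term. Since $N/m'\ge1/3$ and $(K-1)/(2K)\ge1/4$, it also gives the first two terms when $d=O(1)$.

**The first two terms.** Let $d'=\lceil d/K^2\rceil$. We may now assume $d'\ge45+16K\log K$. Among $d$ Natarajan-shattered points, some $d'$ use the same pair of labels, which we call $\pm1$. Let $X$ be uniform on these points. For $v\in\{\pm1\}^{d'}$, let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y\mid X=j]=\delta v_j$.

Reveal the labels of each component up to a uniform random sign. Call the data law $Q_v$, and let $Q_0$ be the law for $\delta=0$. For a component of size $l$, the likelihood ratio has second moment

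$$\tfrac12\big((1+\delta^2)^l+(1-\delta^2)^l\big)\le\cosh(l\delta^2)$$

under $Q_0$. Since $\log\cosh x\le\min\{x,x^2/2\}$,

$$\mathrm{KL}(Q_v\|Q_0)\le\min\{3N\delta^2,\ \tfrac32Nm\delta^4\}.$$

This is at most $d'/64$ for

$$\delta=\min\Big\{1,\ \max\Big\{\Big(\frac{d'}{192N}\Big)^{1/2},\Big(\frac{d'}{96Nm}\Big)^{1/4}\Big\}\Big\}.$$

Let $E_v$ be the event that some permutation of $\hat f$ disagrees with $v$ on at most $d'/4$ points. Outside $E_v$, the excess risk exceeds $\delta/4$. By Hoeffding's inequality, the average of $Q_0(E_v)$ over $v$ is at most $K!\,e^{-d'/8}\le e^{-d'/16}$. Fano's inequality then bounds the average of $Q_v(E_v)$ by

$$\frac{d'/64+\log2}{d'/16}\le\frac12.$$

Therefore $\varepsilon^*(N,m)\ge\delta/4$. ∎

## E Proof of Lemma 4

Let $F_l=\mathbf 1\{Y_1=\dots=Y_l\}$ for $2\le l\le K$. For $l\in\{2,3\}$ with $l+2\le K$, let $F_{2,l}=F_2\cdot\mathbf 1\{Y_3=\dots=Y_{l+2}\}$.

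For each such $F$, the difference $F-F_K$ vanishes when the labels are all equal or all different. By Lemma 1, it is a function of the answers. For $K=3$, the only nonzero difference is $F_2-F_3$, which is the answer to the triplet $(1,3,2)$.

Put $Q_F(h_1,\dots,h_K)=\mathbb E[(F-F_K)\prod_ih_i(X_i)]$ and $\bar g=g-Pg$. Write $w=w(g)$ and $M_j=\sum_k\pi_k^{K-j}w_k^j$. Arguments not mentioned below equal $1$.

- With $\bar g$ in the last $j\ge1$ places, $Q_{F_2}=-M_j$. This holds because $\bar g(X_K)$ is centered and independent of $F_2$ and the other factors.
- With $\bar g$ in the first $j$ places, $Q_{F_{i+j}}=\sum_k\pi_k^iw_k^j-M_j$.
- With $\bar g$ in the first two places, $Q_{F_{2,2}}=s_2|w|^2-M_2$.
- With all arguments equal to $1$, $Q_{F_l}=s_l-s_K$ and $Q_{F_{2,l}}=s_2s_l-s_K$.

Every entry of $I$ is a difference of these quantities. Expanding $\bar g$ by multilinearity completes the proof. ∎

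## F Proof of Lemma 5

We may assume that $\zeta$ is positive and below a small constant. Put $\varepsilon=\zeta^{1/K}$. Primes refer to the second pair.

### F.1 Four or more classes

Suppose that two bounded vectors $x,x'\in\mathbb R^K$ have their first $K$ power sums within $\eta$, and that $\max x'\ge\max x$. By Newton's identities, the monic polynomials with these roots have coefficients within $O(\eta)$. Evaluating at $\max x'$ gives

$$\prod_k(\max x'-x_k)\lesssim\eta.\tag{5}$$

In particular, the maxima differ by $O(\eta^{1/K})$.

Let $t=s_2'-s_2$. The first power sums of $p\pi+w$ and $p\pi'+w'$ agree, and those of order $2\le j\le K$ differ by $tp^j+O(\zeta)$. The same holds for $p\pi$ and $p\pi'$. By (5), the lemma holds whenever $|t|p^2\lesssim\zeta$. The entry $s_2^2-s_2$ gives

$$|t|\,|s_2+s_2'-1|\le\zeta.\tag{6}$$

**The case $K\ge5$.** The entry $s_2s_3-s_2$ gives $|t|\,|s_3+s_2'-1|\lesssim\zeta$. With (6), this yields $|t|(s_2-s_3)\lesssim\zeta$. If $\max\pi\ge1-1/(4K)$, then $s_2+s_2'-1\ge1/(2K)$. Otherwise, $s_2-s_3\ge s_2(1-\max\pi)\ge1/(4K^2)$. In both cases $|t|\lesssim\zeta$.

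**The case $K=4$.** Since $|\Phi_p(\pi,w)|\le|w|$ and $|w'|^2\le|w|^2+\zeta$, we may assume $|w|>\varepsilon$. The entry $s_2|w|^2$ gives $|t||w|^2\le2\zeta$, so $|t|\le2\varepsilon^2$. If $p\le100|w|$ or $|s_2+s_2'-1|\ge1/20$, then $|t|p^2\lesssim\zeta$ and we are done.

Otherwise $s_2,s_2'\ge0.45$. The largest entry of each prior is then at least $0.45$, while the third largest is at most $1/3$. Also $|w|/p$ and $|w'|/p$ are at most $1/50$. So in each of $\pi$, $\pi'$, $\pi+w/p$ and $\pi'+w'/p$, the third largest entry is at least $0.05$ below the largest.

For these vectors, two factors in (5) are bounded below, and $\eta\lesssim|t|+\zeta/p^4$. The corresponding maxima thus differ by $O(\varepsilon+\varepsilon^2/p^2)$. Multiplying by $p\in[\varepsilon,1]$ gives $O(\varepsilon)$.

### F.2 Three classes

Let $\omega$ be a primitive cube root of unity. Write $\pi_k=\frac13+\operatorname{Re}(\mu\omega^{-k})$ and $w_k=\operatorname{Re}(\nu\omega^{-k})$, with $\mu,\nu\in\mathbb C$. Put $b=\operatorname{Re}(\mu\bar\nu)$ and $c_j=\operatorname{Re}(\mu^{3-j}\nu^j)$. The entries of $I$ are

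$$\tfrac32|\nu|^2,\quad\tfrac32b,\quad\tfrac34c_3,\quad\tfrac12|\nu|^2+\tfrac34c_2,\quad b+\tfrac34c_1,\quad\tfrac34c_0-\tfrac29.$$

With $\Psi(z)=\max_k\operatorname{Re}(z\omega^{-k})$, we have $\Phi_p=\Psi(p\mu+\nu)-\Psi(p\mu)$. Replacing $\mu,\mu'$ by $p\mu,p\mu'$ does not increase the differences in $|\nu|^2,b,c_0,\dots,c_3$. After dividing all four complex numbers by a constant multiple of $\varepsilon$, it suffices to prove the following.

*Claim. If each of $|\nu|^2,b,c_0,c_1,c_2,c_3$ differs from its primed version by at most one, then $\Phi=\Psi(\mu+\nu)-\Psi(\mu)$ satisfies $|\Phi-\Phi'|=O(1)$.*

Put $\varrho=|\nu|$. Since $\Psi$ is $1$-Lipschitz, we may assume $\varrho\ge C_0$, a large constant.

**Step 1: alignment.** First suppose that $|\mu|,|\mu'|\le\varrho$. Polar coordinates give the identity

$$|\mu|^2|\nu|^4=c_2^2-c_1c_3+b^2|\nu|^2.$$

The right side differs from its primed version by $O(\varrho^4)$, and $|\mu'|^2(|\nu|^4-|\nu'|^4)=O(\varrho^4)$. Hence $|\mu|^2-|\mu'|^2=O(1)$.

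Let $z$ be a convex combination of $\mu$ and $\nu$, and let $z'$ be the same combination of $\mu'$ and $\nu'$. The numbers $\operatorname{Re}(z\omega^{-k})$ are the roots of

$$\chi(x)=x^3-\tfrac34|z|^2x-\tfrac14\operatorname{Re}z^3,$$

and $|\chi'(x)-\chi(x)|=O(1+|x|)$, where $\chi'$ is the polynomial for $z'$. The roots sum to zero, so one of them is at distance at least $|x|$ from $x$. If all are at distance at least $\rho\ge1$ from $x$, then $|\chi(x)|\ge\rho^2\max\{1,|x|\}$. Lemma 6 therefore applies with a constant $\rho$.

By Lemma 7, the three points $(\operatorname{Re}(\mu\omega^{-k}),\operatorname{Re}(\nu\omega^{-k}))$ match their primed versions within $O(1)$. Each permutation of $k$ is induced by a map $z\mapsto\omega^jz$ or $z\mapsto\omega^j\bar z$. These maps preserve $\Psi$ and the six quantities. After applying one of them to $(\mu',\nu')$, we have $|\mu-\mu'|+|\nu-\nu'|=O(1)$.

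In general, put $M=\max\{1,|\mu|/\varrho,|\mu'|/\varrho\}$ and apply this argument to $(\mu/M,\nu)$ and $(\mu'/M,\nu')$. We obtain

$$|\nu-\nu'|=O(1),\qquad|\mu-\mu'|=O(M),\tag{7}$$

with constants independent of $C_0$. This proves the claim if $M\le C_0$.

**Step 2: reduction to a near tie.** Suppose $M>C_0$, and let $r=M\varrho=\max\{|\mu|,|\mu'|\}$. The points $\mu,\mu',\mu+\nu,\mu'+\nu'$ lie within $O(r/C_0)$ of each other. The function $\Psi$ is linear on each of three sectors. If all four points lie in one sector, then $|\Phi-\Phi'|\le|\nu-\nu'|=O(1)$.

Otherwise, after a common rotation by a power of $\omega$, all four lie within $O(r/C_0)$ of $-r$. Writing $\mu=x+iy$ and $\nu=\xi+i\eta$, we then have

$$\Phi=-\tfrac12\xi+\tfrac{\sqrt3}2\big(|y+\eta|-|y|\big),$$

and likewise for $\Phi'$. By (7), it remains to compare $G(y)=|y+\eta|-|y|$ with $G(y')$.

**Step 3: a stable quantity.** Let $J=b-c_1/c_0^{1/3}$, using the real cube root. Here $|c_0|\asymp r^3$ and $|c_1|\lesssim r^2\varrho$. Therefore

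$$|J-J'|\lesssim1+1/r+\varrho/r^2=O(1).$$

With $\tau=y/x$, direct substitution gives $J=\xi A(\mu)+\eta B(\mu)$, where

$$A=x\big[1-(1-\tau^2)(1-3\tau^2)^{-1/3}\big],\qquad B=y\big[1+2(1-3\tau^2)^{-1/3}\big].$$

Let $\bar y=\max\{|y|,|y'|\}$. On the segment from $\mu$ to $\mu'$, we have $|\tau|=O(\bar y/r)$, which is small. On this segment,

$$|A|,|B|=O(\bar y),\qquad|\partial_xA|,|\partial_yA|,|\partial_xB|=O(\bar y/r),\qquad\partial_yB\ge2.$$

Now expand

$$J-J'=\xi\big(A(\mu)-A(\mu')\big)+\eta\big(B(\mu)-B(\mu')\big)+(\xi-\xi')A(\mu')+(\eta-\eta')B(\mu').$$

By (7), the last two terms are $O(\bar y)$. In the first two, the contributions of $\partial_xA$, $\partial_yA$ and $\partial_xB$ are $O(\varrho\cdot(\bar y/r)\cdot M)=O(\bar y)$. The contribution of $\partial_yB$ therefore gives

$$|\eta|\,|y-y'|\lesssim1+\bar y.\tag{8}$$

Since $|G|\le|\eta|$, we may assume that $|\eta|$ exceeds a large constant. If $\bar y\le2|\eta|$, then (8) gives $|y-y'|=O(1)$, and $G$ is $2$-Lipschitz. If $\bar y>2|\eta|$, then (8) gives $|y-y'|\le\bar y/2$. In that case $y$ and $y'$ have the same sign and both exceed $|\eta|$ in absolute value, so $G(y)=G(y')$. ∎

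## G Proof of Theorem 3

**Two classes.** Code the labels as $\pm1$. Then $1-4Z=Y_aY_b+Y_bY_c-Y_aY_c$. After multiplication by $f(X_a)f(X_b)$, the last two terms cancel in expectation, so

$$\mathbb E[(1-4Z)f(X_a)f(X_b)]=\big(\mathbb E[f(X)Y]\big)^2.$$

The empirical version has expected uniform error $O(\sqrt{d/N})$ over $\bar{\mathcal F}$. Also, $\min_\sigma R(\sigma\circ f)=(1-|\mathbb E[f(X)Y]|)/2$. As in Bao et al. (2022), the empirical maximizer therefore has expected excess risk $O((d/N)^{1/4})$. Markov's inequality gives the claim.

**Estimating the gains for $K\ge3$.** We may assume that $N$ exceeds a constant. Use $2n\asymp N$ disjoint sets of $K$ instances, with the questions of Lemma 4. For $K=3$, these are independent triplets.

Let $\mathcal G$ be the class of indicators from Appendix D, which contains $1$. The counting argument given there shows that the products $\prod_ih_i(x_i)$, with $h_i\in\mathcal G$, also have VC dimension $O(d)$.

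On the first $n$ sets, estimate $Pg$ and the expectations in Lemma 4 by sample means. Let $\alpha^2\le1$ be the largest error over all arguments in $\mathcal G$. Then $\mathbb E\alpha^2\lesssim\sqrt{d/n}$.

One entry of $I$ is $|w|^2$. By multilinearity, we can thus estimate $|w(h)|$ within $O(\alpha)$ for all combinations $h$ of members of $\mathcal G$ whose coefficients have absolute sum at most $2K+1$. Choose $g_1,\dots,g_K$ and $c(\cdot)$ as in Step 1 of Section 3.4, minimizing the largest estimate of $|w(g-\tilde g)|$ within $n^{-1/2}$. Since $w$ is linear, Lemma 8 gives

$$\sup_g|w(g)-w(\tilde g)|\lesssim\alpha+n^{-1/2}.$$

On the other $n$ sets, form the same sample means with arguments in $\{1,g_1,\dots,g_K\}$. Their largest error $\beta$ satisfies $\mathbb E\beta\lesssim n^{-1/2}$. By multilinearity, they estimate $I(\pi,w(\tilde g))$ within $O(\beta)$, simultaneously for all $g$.

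For each $g$, choose $(\pi',w')\in\mathcal K$ whose value of $I$ is nearest to this estimate. Put $\hat\Phi(g)=\Phi_{\hat p}(\pi',w')$, where $\hat p$ is the sample mean of $g$ on the first half. Note that $(\pi,w(\tilde g))\in\mathcal K$, and that $\Phi$ is Lipschitz in $p$ and $w$. Lemma 5 therefore gives

$$\sup_g|\hat\Phi(g)-\Phi_{Pg}(\pi,w(g))|\lesssim\alpha+n^{-1/2}+\beta^{1/K}.$$

**Choosing the classifier.** Let $V(f)=\max_{\phi:[K]\to[K]}(1-R(\phi\circ f))$. With $f_i=\mathbf 1\{f=i\}$,

$$V(f)=\sum_i\max_k\theta_k(f_i)=\max_k\pi_k+\sum_i\Phi_{Pf_i}(\pi,w(f_i)).$$

Put $\hat V(f)=\sum_i\hat\Phi(f_i)$. By Markov's inequality, there is a deterministic $\lambda\asymp(d/N)^{1/4}+N^{-1/(2K)}$ such that, with probability at least $3/4$,

$$\sup_{f\in\bar{\mathcal F}}\big|\hat V(f)+\max_k\pi_k-V(f)\big|\le\lambda.$$

Work on this event. Let $\#f$ be the number of values taken by $f$. Choose $\hat f\in\bar{\mathcal F}$ to maximize $\hat V(f)-4\lambda\,\#f$, within $\lambda$.

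Let $\phi$ attain $V(\hat f)$. Then $\phi\circ\hat f\in\bar{\mathcal F}$ and $V(\phi\circ\hat f)\ge V(\hat f)$. If $\phi$ merged two values of $\hat f$, passing to $\phi\circ\hat f$ would raise the objective by at least $4\lambda-2\lambda>\lambda$, which is impossible. So $\phi$ is injective on the range of $\hat f$, and it agrees there with a permutation. Consequently,

$$\mathcal E(\hat f)=\sup_{f\in\bar{\mathcal F}}V(f)-V(\hat f)\le(4K+3)\lambda.\qquad∎$$
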